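# When Factorized Asymptotic Bayesian Inference Removes Irrelevant Latent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether factorized asymptotic Bayesian (FAB) inference for latent feature models (LFMs) can come to rest while irrelevant features remain. We study the large sample limit with $K_0$ orthogonal true features in dimension $D$. When the noise variance is known, every bounded fixed point near the true distribution has exactly $K_0$ features, except with probability exponentially small in $D-K_0$. This bound is independent of the initial number of features. The proof compares FAB's penalty coefficient $D/2$ with the ground state energy of a spherical spin glass. With the coefficient $0.35D$, the expected number of spurious fixed points is instead exponentially large. When the variances are learned, no coefficient suffices: every background coordinate with negative sample kurtosis supports a locally optimal irrelevant feature.

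## 1 Introduction

FAB inference [2] chooses the size of a latent variable model within one run of an EM-like algorithm. Hayashi and Fujimaki [1] developed it for LFMs. Their E-step subtracts $D/(2N\pi_k)$ from the log-odds of feature $k$, where $\pi_k$ is the frequency of that feature. Rare features therefore become rarer, and in their experiments an oversized model shrinks to about the right size.

Although this feedback points in the right direction, it need not be strong enough. An irrelevant feature can fit sampling noise, and the resulting force has the same order in $N$ as the penalty. A larger $D$ strengthens the penalty, but it also offers more noise to fit. Several irrelevant features might also hold one another in place.

This paper analyzes that competition at the fixed points of the algorithm. With known noise, the irrelevant feature having the longest weight vector receives no support from the others. It can survive only if one Gaussian field takes an unusually large value, and the coefficient $D/2$ puts that value just beyond the field's maximum (Theorem 3).

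Section 3 gives two further results: 1) the coefficient must be of order $D$, and the penalty misses features that are almost always active; and 2) learning the noise variances creates irrelevant features that survive both shrinkage and merging. Complete proofs are in the supplementary materials.

**Notation** We write $w_k$ for the $k$-th column of $W$, and $\langle\cdot\rangle$ for the average over $n=1,\dots,N$. The sigmoid function is $g$, and $\eta=g^{-1}$. Limits in $N$ are taken with everything else fixed.

### 1.1 Related Work

**Pruning of Latent Variables** The closest analysis of FAB pruning is that of Hayashi, Maeda and Fujimaki [3], whose conclusion about the selected size assumes convergence to a global optimum. Figueiredo and Jain [4] use a similar penalty for mixtures. Rousseau and Mengersen [5] give conditions under which the posterior empties redundant mixture components. These results do not exclude spurious fixed points of an iterative algorithm.

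**Likelihood Landscapes** For Gaussian mixtures, stationary points have been studied at the population level [6], for specially constructed samples [7], and for random univariate samples [8]. Gaussian process limits of overfitted likelihoods go back to Hartigan [9]. The role of kurtosis and the scale $N^{-1/8}$ are known for balanced univariate mixtures with unknown variance [10, 11]. Theorem 5 shows that this effect persists under FAB's penalty, with free frequencies and many interacting features.

**Random Fields** We use Chen and Sen's ground state formula [12], and we count fixed points by the Kac–Rice method as in Fyodorov [13]. Lemma 7 is Plefka's expansion [15]. The combination of second moments with concentration in Theorem 4(b) follows Frieze [16].

## 2 Fixed Points of FAB for LFMs

An LFM generates $x_n=Wz_n+b+\varepsilon_n\in\mathbb R^D$, with independent $z_{nk}\sim\mathrm{Bern}(\pi_k)$ and $\varepsilon_n\sim N(0,\Lambda^{-1})$ for diagonal $\Lambda$. The data are i.i.d. from an LFM with $K_0\ge0$ features. We assume: **A1**) $0<\pi_j^*<1$ and $w_j^*\ne0$, and **A2**) $w_i^{*\top}\Lambda^*w_j^*=0$ for $i\ne j$.

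Condition **A2** says precisely that the mean-field approximation is exact at the truth. It covers pure noise and patterns with disjoint supports. We shift and rescale so that $b^*=0$ and $\Lambda^*=I$. Let $V$ be the span of the true weights, and let $D'=D-K_0$.

### 2.1 FAB Objective and Updates

With a general coefficient $\kappa\ge0$, the objective of [1] is

$$\mathcal L=\mathbb E_\mu[\log p(X,Z|\mathcal P)]+H(\mu)-\kappa\sum_k\Big(\log N\tilde\pi_k+\frac{\langle\mu_k\rangle}{\tilde\pi_k}-1\Big)-\frac{2D+K}{2}\log N. \tag{1}$$

Here $\mathcal P=(W,b,\Lambda,\pi)$, and $\mathbb E_\mu$ and the entropy $H(\mu)$ refer to independent $z_{nk}\sim\mathrm{Bern}(\mu_{nk})$. FAB takes $\kappa=D/2$, and variational EM takes $\kappa=0$.

Hold $\Lambda=I$ fixed and put $r_n=x_n-b-W\mu_n$. A *fixed point* is a solution of the E-step and M-step equations

$$\mu_{nk}=g\Big(w_k^\top\big(r_n+(\mu_{nk}-\tfrac12)w_k\big)+\eta(\pi_k)-\frac{\kappa}{N\pi_k}\Big), \tag{2}$$

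$$\tilde\pi_k=\pi_k=\langle\mu_k\rangle\in(0,1),\qquad\langle r\rangle=0,\qquad\langle\mu_kr\rangle=\langle\mu_k(1-\mu_k)\rangle w_k. \tag{3}$$

Let $\mathcal E_N(K,R,\delta)$ be the event that some fixed point has all of the following properties:

- Its number of features is at most $K$ and differs from $K_0$.
- It is *bounded*: $|w_k|\le R$ and $\pi_k\le1-1/R$ for every $k$.
- Its fitted distribution is within total variation distance $\delta$ of the truth.

Saddle points are included, and no lower bound is placed on $\pi_k$ or $|w_k|$.

### 2.2 Shrinkage with Known Noise

Let $\nu(q)=e^q-1-q$. Let $G$ be the centered Gaussian field on $V^\perp$ with covariance $\nu(w^\top w')$. Put $c(q)=8$ for $q\le4$, and $c(q)=q+1+\sqrt{q+1}$ for $q>4$. Let $\mathcal A_\kappa$ be the event that some $w\ne0$ satisfies

$$c\,G(w)-w^\top\nabla G(w)\ \ge\ 2\sqrt{\kappa\,c\,\big(c\nu(q)-q\nu'(q)\big)},\qquad q=|w|^2,\ c=c(q). \tag{4}$$

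The first lemma removes the number of features from the problem.

**Lemma 1.** *For every $\kappa>0$, $K$ and $R$,*
$$\lim_{\delta\to0}\limsup_{N\to\infty}P\big(\mathcal E_N(K,R,\delta)\big)\le P(\mathcal A_\kappa).$$

The reason is that every surviving irrelevant feature has frequency $\pi\sim t/\sqrt N$ for some $t>0$, and in the limit it satisfies

$$G(w)=t\nu(q)+\kappa/t+\bar I_1,\qquad w^\top\nabla G(w)=tq\nu'(q)+\bar I_2. \tag{5}$$

The terms $\bar I_1,\bar I_2\ge0$ collect its interactions with all the other features. For the irrelevant feature with the largest $q$ they obey $\bar I_2\le c\bar I_1$, which gives (4).

On each sphere, the left side of (4) is the Hamiltonian of a mixed spherical spin glass. Bounding its maximum gives the second lemma.

**Lemma 2.** *There are absolute constants $C_0,c_0>0$ such that $P(\mathcal A_\kappa)\le C_0e^{-c_0D'}$ whenever $\kappa\ge D'/2$.*

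The two lemmas immediately give the main result.

**Theorem 3.** *Let $\kappa=D/2$ and hold $\Lambda$ at its true value. For every $K$ and $R$ there is $\delta>0$ such that*
$$\limsup_{N\to\infty}P\big(\mathcal E_N(K,R,\delta)\big)\le2C_0\,e^{-c_0(D-K_0)}.$$

Outside this event, every run that converges to a bounded fixed point near the true distribution returns exactly $K_0$ features. This holds simultaneously for all initializations, including those with $K$ much larger than $D$.

## 3 Analysis and Refinements

**Strength and Asymmetry of the Penalty** The coefficient $D/2$ comes from Laplace's method, which has no evident connection with fixed points. The next theorem shows that its order is necessary.

**Theorem 4.** *Fit one feature to pure noise ($K_0=0$), with $\Lambda=I$. There are absolute constants $\gamma_0,R_0>0$ such that the following hold for all sufficiently large $D$.*

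*(a) If $\kappa\le0.35D$, the expected number of fixed points with $1\le|w|\le5$ and $\pi\le N^{-1/4}$ has lower limit at least $e^{0.01D}$ as $N\to\infty$.*

*(b) If $\kappa\le\gamma_0D$, the probability that $\mathcal L$ has a local maximum with $1\le|w|\le R_0$ and $\pi\le N^{-1/4}$ has lower limit at least $1-2e^{-D/8}$.*

*(c) For every $\kappa$, the conclusion of (b) holds with $1-\pi$ in place of $\pi$.*

Part (b) and Theorem 3 separate variational EM from FAB, in the direction observed experimentally in [1]. Part (c) shows that the condition $\pi_k\le1-1/R$ cannot be dropped. The likelihood is unchanged by the *flip* $(\pi,w,b)\mapsto(1-\pi,-w,b+w)$, but the penalty is singular only at $\pi=0$.

**Learned Noise and Merge Post-processing** The algorithm of [1] also updates $\Lambda$. At convergence it tries to merge pairs of features. A merge replaces $(w_k,\mu_k)$ by $(2w_k,(\mu_k+\mu_l)/2)$ and deletes feature $l$. It is accepted unless $\mathcal L$ decreases.

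Call coordinate $d$ a *background coordinate* if the $d$-th row of $W^*$ vanishes. Let $D_0$ be the number of such coordinates. Let $S_N$ consist of those whose sample excess kurtosis $\hat k_d$ is negative, and let $\mathbf e_d$ be the $d$-th unit vector.

**Theorem 5.** *Let $\Lambda$ be learned and let $\kappa\ge0$ be arbitrary. With probability tending to one, for every $S\subseteq S_N$ the objective $\mathcal L$ has a local maximum with $K_0+|S|$ features at which every merge is rejected. Of these features, $K_0$ converge to the true ones. The others satisfy*
$$\pi_d=\tfrac12+O_p(N^{-1/8}),\qquad w_d=(8|\hat k_d|)^{1/4}\,\mathbf e_d+o_p(N^{-1/8}),\qquad d\in S.$$
*Moreover, $|S_N|$ converges in distribution to $\mathrm{Binomial}(D_0,1/2)$.*

The variance of such a feature is absorbed by $\Lambda$, and its fourth cumulant fits the sample kurtosis. Its third cumulant confines $\pi_d$ to a window of width $N^{-1/8}$, over which the penalty is asymptotically constant. The weight vanishes slowly: for $N=2000$ and $\hat k_d$ one standard error below zero, the leading term is $0.97$ noise standard deviations.

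The proof also shows that passing from the maximum for $S$ to that for $S\setminus\{d\}$ raises $\mathcal L$ by $(\kappa+\frac12)\log N+O_p(1)$. A move that deletes the feature and refits to that maximum would therefore be accepted.

## 4 Summary

With known noise, FAB's coefficient $D/2$ excludes all bounded spurious fixed points near the truth, with probability exponentially close to one in $D-K_0$. A small multiple of $D$ does not. With learned noise, each background coordinate defeats every coefficient with limiting probability one half.

Our constants are not optimized and give no useful numerical guarantee for small $D$. The exact critical coefficient remains open, and the value $0.35D$ concerns only an expectation. We have not treated non-orthogonal true features, unbounded weights, learned noise without background coordinates, or the probability of reaching a given fixed point.

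# Supplementary Materials

## A Auxiliary Lemmas

Call a smooth family $f(x;h)$, with $h$ in a compact box, *tame* if it and each of its derivatives have a bound $Ce^{C|x|}$. For finitely many tame families, $\mathbb G_Nf=\sqrt N(\langle f\rangle-\mathbb Ef)$ converges jointly in law, uniformly in $h$, to a Gaussian process $\mathbb Gf$ [17, Example 19.7]. We write $O^*(a)$ for a term bounded by $Ca\,e^{C|x_n|}$. Other symbols are local to each proof.

**Lemma 6.** *(i) Suppose an LFM has the true distribution. Then $K_0$ of its features are the true ones up to flips, and the rest have $\pi_k(1-\pi_k)w_k=0$.*

*(ii) The derivatives of the true cumulant generating function with respect to the entries of $(w_j,\pi_j)_{j\le K_0}$ are linearly independent modulo polynomials. In particular, the Fisher information of the $K_0$-feature model is nonsingular at the truth.*

*Proof.* The moment generating function is entire in $\zeta\in\mathbb C^D$. Each feature with $\pi(1-\pi)w\ne0$ contributes simple zeros along the parallel hyperplanes $\{e^{\eta(\pi)+w^\top\zeta}=-1\}$, and there are no other zeros. Either of the two hyperplanes nearest to $\mathbb R^D$ determines $(\eta(\pi),w)$ up to sign.

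By **A2**, different true features have different directions. A nearest hyperplane of true feature $j$ belongs to some fitted feature, and must be nearest for that feature too. These matched features exhaust the zeros, which proves (i).

Up to a constant, a linear combination in (ii) is $\sum_j(a_j+v_j^\top\zeta)\,g(\eta(\pi_j^*)+w_j^{*\top}\zeta)$. If it has no poles, then $a_j+v_j^\top\zeta$ vanishes on infinitely many parallel hyperplanes, and so is zero. ∎

Let $B(x;\mathcal P)$ be the maximum over $\mu$ of the unpenalized mean-field bound for one observation. Put $a_k=\eta(\pi_k)+w_k^\top\Lambda(x-b-w_k/2)$, and $J_{kl}=w_k^\top\Lambda w_l$ for $k\ne l$.

**Lemma 7.** *For small $J$, the bound has a unique stationary point $m(x;\mathcal P)$, which has bounded derivatives in $(a,J)$. Uniformly in $a$,*
$$\log p(x|\mathcal P)-B(x;\mathcal P)=\tfrac12\sum_{k<l}J_{kl}^2\,g'(a_k)g'(a_l)+O(|J|^3).$$

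*Proof.* The posterior is proportional to $\exp(\sum_ka_kz_k-\sum_{k<l}J_{kl}z_kz_l)$. Stationarity reads $m_k=g(a_k-\sum_{l\ne k}J_{kl}m_l)$, which is a contraction for small $J$.

At $J=0$, the functions $\log p$ and $B$ agree to first order in $J$. Their second-order terms are, respectively,
$$\tfrac12\mathrm{Var}\sum_{k<l}J_{kl}z_kz_l\qquad\text{and}\qquad\tfrac12\sum_kg'(a_k)\Big(\sum_{l\ne k}J_{kl}\,g(a_l)\Big)^2,$$
where the $z_k\sim\mathrm{Bern}(g(a_k))$ are independent. Subtracting gives the formula, since the third derivatives are uniformly bounded. ∎

**Lemma 8.** *Define $p_k$ by $\eta(p_k)=\eta(\pi_k)-\kappa/(N\tilde\pi_k)$, and let $\mathcal Q=(W,b,\Lambda,p)$. As $\min_kNp_k\to\infty$, the maximum of $\mathcal L$ with $\mathcal Q$ fixed is*
$$\bar{\mathcal L}(\mathcal Q)=\sum_nB(x_n;\mathcal Q)-\kappa\sum_k\log Np_k-\tfrac{2D+K}2\log N+o(1).$$
*It is attained with $\eta(\pi_k)-\eta(p_k)=O(1/(Np_k))$. A local maximum of $\bar{\mathcal L}$ gives a local maximum of $\mathcal L$.*

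*Proof.* The case $\kappa=0$ is immediate. Otherwise put $a=\kappa/(N\tilde\pi)$ for a given feature. Rewriting (1) with $p$ in place of $\pi$ leaves the unpenalized bound at $\mathcal Q$, the last term of (1), and one term
$$\kappa\log(a/\kappa)+\kappa-N\log(1-p+pe^a)$$
for each feature. This is strictly concave in $a$. It is maximized at $a=\kappa/(N\pi)\le\kappa/(Np)$, where it equals $-\kappa\log Np+O(1/(Np))$. The last claim follows from $\mathcal L\le\bar{\mathcal L}$. ∎

**Lemma 9.** *Let $\ell(x;\tau,h)$ be a tame family of log density ratios of LFMs against the truth. Suppose the cumulant generating functions differ by $\tau^4\Gamma_h(\zeta)+O(\tau^5)$. Define the score $S_h$ by $\mathbb E[S_he^{\zeta^\top x}]=\Gamma_h(\zeta)\,\mathbb Ee^{\zeta^\top x}$. Then, uniformly in $h$,*
$$\sum_n\ell(x_n;N^{-1/8},h)=\mathbb G_NS_h-\tfrac12\mathbb ES_h^2+o_p(1).$$

*Proof.* Taylor's theorem and uniqueness of Laplace transforms give $\ell=\sum_{j=4}^8\tau^j\ell_j+O^*(\tau^9)$, with $\ell_4=S_h$. Differentiating $\mathbb Ee^\ell=1$ gives $\mathbb E\ell_j=0$ for $j\le7$ and $\mathbb E\ell_8=-\frac12\mathbb ES_h^2$. Now sum over $n$, using $\sup_h|\mathbb G_N\ell_j|=O_p(1)$. ∎

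## B Proofs

### Proof of Lemma 1

Choose $N\to\infty$ and $\delta\to0$ along which the left side is attained. By Skorokhod's representation, we may assume that the empirical processes used below, and the averages $\langle e^{j|x|}\rangle$ for $j\in\mathbb N$, converge almost surely. By Fatou's lemma, it suffices to show that $\mathcal A_\kappa$ holds whenever $\mathcal E_N$ occurs infinitely often.

Take such a sequence of fixed points. We pass freely to subsequences along which bounded quantities converge. By Lemma 6(i), after reordering and flipping the true features, the first $K_0$ features converge to the true ones. At least one other feature exists, and each such *surplus* feature has
$$\beta_k:=\pi_k(1-\pi_k)|w_k|^2\to0.$$
Also $w_k\ne0$, since otherwise (2) gives $\mu_{nk}<\pi_k$ for all $n$. Put $\Delta=N^{-1/2}+\sum_{k>K_0}\beta_k$.

**Step 1: two scalar equations.** Fix a surplus feature and drop its index. Write $w=s\sigma$ with $s=|w|$ and $q=s^2$. Define
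$$\alpha=\frac{\kappa}{N\pi q},\qquad y_n=\sigma^\top\big(r_n+(\mu_n-\pi)w\big),$$
$$u(y)=sy-q(\tfrac12-\pi+\alpha),\qquad\psi(y)=\frac{e^{u}-1}{s(1-\pi+\pi e^{u})}.$$
Then $|y_n|\le|x_n|+C$. Equation (2) says that $(\mu_n-\pi)w=\beta\psi(y_n)\sigma$. Equation (3) gives $\langle y\rangle=\langle\psi\rangle=0$ and $\langle y\psi\rangle=1$.

Put $f_1=(\psi-y)/s$ and $f_2=y\psi-\psi'$. Since $\psi'=1+(1-2\pi)s\psi-\beta\psi^2$, we obtain
$$\langle f_1\rangle=0,\qquad\langle f_2\rangle=\beta\langle\psi^2\rangle. \tag{6}$$

The inequality $s\psi\le e^u-1$ gives $\langle e^u\rangle\ge1$. Since $\langle e^{sy}\rangle\le1+Cq$, it follows that $\alpha$ is bounded. The functions $\psi,f_1,f_2$ extend to tame families that include $s=0$, where they equal $y$, $(\frac12-\pi)(y^2-1)-\alpha$ and $y^2-1$. In the limit, $\pi s=0$.

**Step 2: the true features.** Let $d_n=\sum_{l>K_0}(\mu_{nl}-\pi_l)w_l$, which is bounded and is $O^*(\Delta)$. Let $\vartheta$ consist of $b'=b+\sum_{l>K_0}\pi_lw_l$ and $(w_j,p_j)_{j\le K_0}$, with $p_j$ as in Lemma 8. By (2), (3) and Lemma 7,
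$$\mu_{nj}=m_j(x_n-d_n;\vartheta),\qquad\langle\nabla_\vartheta B(x-d;\vartheta)\rangle=O(1/N).$$
Hence $\nabla_\vartheta\mathbb EB(x;\vartheta)=O(\Delta)$.

We have $B\le\log p$, with equality at $\vartheta^*$. By Lemma 6(ii), $\mathbb EB$ therefore has zero gradient and a negative definite Hessian at $\vartheta^*$. Thus $\vartheta-\vartheta^*=O(\Delta)$.

Put $e(x)=\mathbb E[\varepsilon|x]$ and $\varrho_l=\sigma^\top\sigma_l$. From now on, sums over $l$ run over the other surplus features. Expanding $r_n$ gives
$$y_n=\sigma^\top e(x_n)-\sum_l\beta_l\varrho_l\psi_l(y_{nl})+\sigma^\top h(x_n)+\sigma^\top h_n'+O^*(\Delta^2). \tag{7}$$
Here $h(x)=b^*-b'+\sum_jm_j(x;\vartheta^*)(w_j^*-w_j)$ is $O(\Delta)$ and depends only on the projection of $x$ onto $V$. The vector $h_n'=\sum_j(m_j(x_n;\vartheta^*)-\mu_{nj})w_j^*$ lies in $V$ and is $O^*(\Delta)$.

**Step 3: the limiting direction.** Put $Y=\sigma^\top e(x)$. In the limit, (6) becomes $\mathbb Ef_1(Y)=\mathbb Ef_2(Y)=0$. If $s=0$, this gives $\mathbb EY^2=1$ and $\alpha=0$. If $s>0$, then $\pi=0$ and $\mathbb Ee^{sY-q/2}=e^{q\alpha}\ge1$.

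Now $Y=\mathbb E[\sigma^\top\varepsilon|x]$, and $\sigma^\top\varepsilon$ is a function of $x$ only when $\sigma\in V^\perp$. In both cases, the strict form of Jensen's inequality forces $\sigma\in V^\perp$ and $\alpha=0$ in the limit. With $L=e^{sy-q/2}$, the limiting functions are
$$\psi=\frac{L-1}s,\qquad f_1=(1-2\pi)\frac{L-1-sy}{q},\qquad f_2=\frac{(y-s)L-y}{s}, \tag{8}$$
read by continuity at $s=0$.

**Step 4: first-order expansion.** Let $Z$ be standard normal, and let $\sigma^\parallel$ be the projection of $\sigma$ onto $V$. Before the limit, put $\beta_0=(1-\mathbb EY^2)/2$. Strict Jensen gives $\beta_0\asymp|\sigma^\parallel|^2$.

The $V^\perp$-component of $e(x)$ equals that of $\varepsilon$ and is independent of the $V$-components of both. Expanding $f(Y)$ and $f(\sigma^\top\varepsilon)$ to second order in the $V$-components gives, for $f=f_1,f_2$,
$$\mathbb Ef(Y)=\mathbb Ef(Z)-\beta_0\mathbb Ef''(Z)+o(\beta_0).$$
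Substituting (7) yields
$$\langle f\rangle=\mathbb Ef(Z)+\frac{\mathbb Gf}{\sqrt N}-\beta_0\mathbb Ef''(Z)-\sum_l\beta_l\varrho_l\,\mathbb E[f'(\sigma^\top\varepsilon)\psi_l(\sigma_l^\top\varepsilon)]+o(\Delta+\beta_0). \tag{9}$$
All coefficients after the first term may be evaluated at the limit (8). The term $h'$ contributes $o(\Delta)$ because $\sigma^\parallel\to0$. The term $h$ contributes $o(\Delta)$ by independence, because $\mathbb Ef'(Z)=0$ in (8).

Gaussian integration by parts gives $\mathbb Ef_2(Z)=0$ exactly. We claim that
$$\mathbb Ef_1(Z)=-\alpha-(1-2\pi)\beta\,\nu(q)/q^2+o(\alpha+\beta). \tag{10}$$
The derivative of the left side in $\alpha$ is $-\mathbb E\psi'\to-1$. At $\alpha=0$, the left side is smooth, is even in $s$, and vanishes when $\pi s=0$. It is therefore $\pi q$ times a continuous function, which we need only identify on $\pi s=0$.

- At $\pi=0$, we have $\partial_\pi\mathbb E[s\psi]=q-\mathbb E(L-1)^2=-\nu(q)$.
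- Near $s=0$, put $a=1-2\pi$ and $v=\pi(1-\pi)$. Then $s\psi=u+\frac a2u^2+\frac{1-6v}6u^3+\frac{a(1-12v)}{24}u^4+\cdots$, with $u=sZ-aq/2$. Its mean is $-avq^2/2+O(q^3)$.

As $\mathbb Ef_1=\mathbb E[s\psi]/q$, this proves (10).

Put $\chi(v)=(e^v-1)/v>0$ and $v_l=w^\top w_l$. Gaussian integration in (8) gives
$$\mathbb E\psi^2=\chi(q),\qquad\mathbb Ef_1''=1-2\pi,\qquad\mathbb Ef_2''=2,$$
$$\mathbb E[f_1'\psi_l]=(1-2\pi)\varrho_l\chi(v_l),\qquad\mathbb E[f_2'\psi_l]=\varrho_l\big(\chi(v_l)+e^{v_l}\big).$$
Define the nonnegative interactions
$$I_1=\beta_0+\sum_l\beta_l\varrho_l^2\chi(v_l),\qquad I_2=2\beta_0+\sum_l\beta_l\varrho_l^2\big(\chi(v_l)+e^{v_l}\big).$$
With $A_1=\mathbb G[(L-1-sy)/q]$ and $A_2=\mathbb Gf_2$, equations (6), (9) and (10) become
$$(1-2\pi)\big(A_1/\sqrt N-\beta\nu(q)/q^2-I_1\big)=\alpha+o(\Delta+\beta_0+\alpha), \tag{11}$$
$$A_2/\sqrt N-\beta\chi(q)-I_2=o(\Delta+\beta_0). \tag{12}$$

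**Step 5: the longest surplus weight.** Summing (12) over the surplus features shows that $\Delta$ and every $\beta_0$ are $O(N^{-1/2})$. By (11), so is every $\alpha$. Since $N\alpha\beta=\kappa(1-\pi)\ge\kappa/R$, both $\sqrt N\alpha$ and $\sqrt N\beta$ have positive finite limits.

If the limit of $s$ were zero, the bracket in (11) would be half the left side of (12). This would give $\alpha=o(N^{-1/2})$, a contradiction. Hence every surplus feature has $s>0$ in the limit, and $\sqrt N\pi\to t\in(0,\infty)$.

The field $G(w)=\mathbb G[e^{w^\top\varepsilon-|w|^2/2}-1-w^\top\varepsilon]$ on $V^\perp$ has covariance $\nu(w^\top w')$. It satisfies $qA_1=G(w)$ and $qA_2=w^\top\nabla G(w)$. Multiplying (11) and (12) by $q\sqrt N$ therefore gives (5), with $\bar I_i=\lim q\sqrt NI_i$.

Choose the surplus feature with the largest limiting $q$, so that every $v_l\le q$. The function $e^v/\chi(v)=v/(1-e^{-v})$ is increasing, and is at most $q+1$ at $v=q$. Thus $\bar I_2\le(q+2)\bar I_1\le c\bar I_1$. By (5),
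$$cG(w)-w^\top\nabla G(w)\ge t\,(c\nu-q\nu')+c\kappa/t.$$
Finally, $c\nu-q\nu'\ge(q+2)\nu-q\nu'=2\nu-q^2>0$. The arithmetic–geometric mean inequality gives (4). ∎

### Proof of Lemma 2

Put $m_j=q^j/j!$. We can write $G(\sqrt q\sigma)=\sum_{j\ge2}\sqrt{m_j}\,G_j(\sigma)$, where the $G_j$ are independent fields on the unit sphere with covariance $(\sigma^\top\sigma')^j$. Define
$$T=2c(c\nu-q\nu'),\qquad a_j(q)=(c-j)\sqrt{m_j/T},\qquad F(q,\sigma)=\sum_{j\ge2}a_j(q)G_j(\sigma).$$
Since $\kappa\ge D'/2$, the event $\mathcal A_\kappa$ implies $\sup F\ge\sqrt{D'}$.

**Ground state bound.** Consider a centered Gaussian field on the unit sphere of $\mathbb R^{D'}$ with covariance $\xi(\sigma^\top\sigma')$, where $\xi(v)=\sum_{j\ge2}a_j^2v^j$ and $\xi(2)<\infty$. By [12, Theorem 1], its expected maximum divided by $\sqrt{D'}$ converges to the minimum of
$$\frac12\Big(\xi'(1)L-\int_0^1\xi''(v)A(v)\,dv+\int_0^1\frac{dv}{L-A(v)}\Big).$$
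Here $A(v)$ is the integral over $[0,v]$ of a nonnegative nondecreasing function, and $L>A(1)$.

Take $A(v)=mv$ and $L=m+m/y$, and optimize over $m>0$. For every $y>0$, the square of the limit for $F(q,\cdot)$ is then at most
$$\frac{(U_0+U_1/y)\log(1+y)}{T},\qquad U_i=\sum_{j\ge2}j^i(c-j)^2m_j. \tag{13}$$
We show that $y$ can always be chosen to make (13) less than one.

**The range $q\le4$.** As $y\to0$, (13) tends to $U_1/T$. Since $c=8$,
$$U_1-T=\sum_{j\ge2}(j-8)(j-4)^2m_j.$$
After division by $q^8$, every term is nondecreasing in $q$. At $q=4$ the sum is $380-12e^4<0$. Thus $U_1/T<1$ on $(0,4]$, and the limit at $q=0$ is $3/4$.

**The range $q>4$.** Put $r=\sqrt{q+1}$, so that $c=r^2+r$. Adding the terms $j=0,1$ and using Poisson moments gives
$$U_0\le2ce^q,\qquad U_1\le2ce^q\Big(r^2-r-\tfrac12+\tfrac1{2r}\Big).$$
Also $T=2ce^q\big(r+1-Q(r)e^{1-r^2}\big)$, where $Q(r)=r^4+r^3-r^2+1$. It therefore suffices to find, for each $r\ge\sqrt5$, a value $y$ with
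$$\Big(1+\frac{r^2-r-\frac12+\frac1{2r}}{y}\Big)\log(1+y)<r+1-Q(r)e^{1-r^2}. \tag{14}$$

For fixed $y$, the left side is convex in $r$. The right side is concave, because $Q''>0$ and $rQ'\le4Q$ give $(Qe^{-r^2})''\ge(4r^2-18)Qe^{-r^2}>0$. On $[\sqrt5,3]$ and on $[3,4]$ it is thus enough to check the endpoints:

| $y$ | $r$ | left side, rounded up | right side, rounded down |
|---|---|---|---|
| 4 | $\sqrt5$ | 2.611 | 2.646 |
| 4 | 3 | 3.890 | 3.966 |
| 16 | 3 | 3.837 | 3.966 |
| 16 | 4 | 4.892 | 4.999 |

For $r\ge4$, take $y=2r^2$. The left side is at most $(\frac32-\frac1{2r})\log(1+2r^2)$. This is below $4.81$ at $r=4$ and has slope below $0.86$, while the right side exceeds $r+0.99$. This proves (14).

**Uniformity in $q$.** The Sudakov–Fernique inequality gives $\mathbb E\max|G_j|\le3\sqrt{jD'}$. The map $q\mapsto(\sqrt j\,a_j(q))_j\in\ell^1$ extends continuously to each of $[0,4]$ and $[4,q_0]$, for any $q_0$. By compactness, the bounds just proved stay away from one on these intervals. A finite net in $q$ and Gaussian concentration give
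$$\limsup_{D'\to\infty}\frac1{\sqrt{D'}}\,\mathbb E\sup_{q\le q_0,\ \sigma}F<1.$$
By the Borell–TIS inequality, the range $q\le q_0$ contributes a probability exponentially small in $D'$.

For $q\in[k,k+1]$ with $k$ large, the variance of $F$ is $U_0/T\le C/\sqrt k$. Differentiating the $a_j$ shows that the canonical distance is Lipschitz in $(q,\sigma)$, with a constant polynomial in $k$. Dudley's bound gives $\mathbb E\sup F\le Ck^{-1/4}\sqrt{D'\log k}$ on this range. For $k\ge q_0$, with $q_0$ a large absolute constant, Borell–TIS bounds the probability by $e^{-D'\sqrt k/C}$. Summing over $k$ completes the proof, with small $D'$ absorbed into $C_0$. ∎

### Proof of Theorem 4

Define
$$\Phi(t,w)=tG(w)-\tfrac12t^2\nu(q)-\kappa\log t,\qquad q=|w|^2.$$
Its critical points are the common zeros of $F_1=G-t\nu-\kappa/t$ and $F_2=\nabla G-t\nu'w$.

**(a)** Put $\pi=t/\sqrt N$, $b=\langle x\rangle-\pi w$ and $\phi_n=(\mu_n-\pi)/(\pi(1-\pi))$, with $\mu_n$ given by (2). The fixed-point equations are $\langle\phi\rangle=0$ and $\langle(x-\langle x\rangle)\phi\rangle-w=0$. With $L_n=e^{w^\top x_n-q/2}$,
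$$\phi_n=L_n-1+L_n\Big(\pi q-\frac\kappa{N\pi}-w^\top\langle x\rangle\Big)-\pi(L_n-1)^2+O^*\big(N^{-1}+|\langle x\rangle|^2\big).$$
After multiplication by $\sqrt N$, the two left sides converge in law, locally uniformly, to $F_1$ and $F_2+wF_1$. A nondegenerate zero has nonzero local degree, so it persists under small uniform perturbations. By Fatou's lemma, it suffices to count the nondegenerate zeros of $(F_1,F_2)$.

The Kac–Rice formula [18, Chapter 6] expresses their expected number as an integral over $(t,w)$. The integrand is the density of $(F_1,F_2)$ at zero times the conditional mean of the absolute Jacobian determinant. Put $a=t\nu'/\sqrt{D\nu''}$, and integrate over $|q-16|<1/D$ and $|a-\sqrt2|<1/D$. By isotropy, take $w$ on the first axis. Up to $e^{o(D)}$, there are three factors.

1. The area of the sphere, times the density of the tangential gradient at zero, is $(eq/(D\nu'))^{D/2}$.

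2. The pair $(G,w^\top\nabla G)$ is independent of the tangential gradient. Its variances are $\nu$ and $q\nu'+q^2\nu''$, and its covariance is $q\nu'$. Its density at the required value contributes $\exp(-t^2\nu/2-\kappa-\kappa^2/(2t^2\rho))$, where $\rho=\nu-q\nu'^2/(\nu'+q\nu'')$.

3. The determinant is affine in $\partial_1^2G$. Given the other derivatives of order at most two, this entry has a positive variance independent of $D$. Its cofactor is $(\kappa/t^2-\nu)\det\big(\sqrt{D\nu''}(M-aI)\big)$, where $|\kappa/t^2-\nu|\ge\nu/2$. Here $M$ is a GOE matrix of size $D-1$ with limiting spectrum $[-2,2]$, independent of $(G,\nabla G)$. For $|a|<2$, locally uniformly, $\mathbb E|\det(M-aI)|=e^{D(a^2/4-1/2)+o(D)}$ [13, 14]. This factor is therefore at least $(D\nu'')^{D/2}$.

At $q=16$ we have $q\nu''/\nu'>16$, $\nu\nu''/\nu'^2<1$ and $\nu'^2/(\nu''\rho)<17.001$. With $\gamma=\kappa/D\le0.35$, the exponential rate is at least
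$$\tfrac12\log16-\tfrac12-\gamma-\tfrac{17.001}4\gamma^2>0.015.$$

**(b)** Put $p=t/\sqrt N$ and $b=m/\sqrt N-pw$. By Lemmas 8 and 9, $\bar{\mathcal L}$, after centering, converges in law locally uniformly to $\Phi(t,w)$ plus a strictly concave quadratic in $m$. It therefore suffices to find a compact set on which the maximum of $\Phi$ exceeds its maximum on the boundary.

Let $\xi(w)=G(w)/\sqrt{\nu(q)}$. On $|w|\ge1$, its canonical distance is at most $C|w-w'|$. Choose an absolute constant $L$ so large that, on $|w|\ge L-1$, correlations lie in $[0,2/3]$ at distance $1$ and are at most $\epsilon=10^{-3}$ at distances of at least $L$.

Fix a large constant $M\ge16$. By volume, for some $R_0$ the shell $L\le|w|\le R_0-1$ contains an $L$-separated set $\mathcal N$ of at least $e^{M^2D}$ points. Put
$$Y=\max_{w\in\mathcal N}\Big[\xi(w)-\max\big(0,\max_{|u|=1}\xi(w+u)\big)\Big].$$

Regress $\xi(w+u)$ on $\xi(w)$. The residual field on $|u|=1$ is independent of $\xi(w)$. By Sudakov–Fernique and concentration, it stays below $C_1\sqrt D$ with probability at least $1/2$, for an absolute constant $C_1$.

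Let $E_w$ be the event that this happens and $\xi(w)\ge M\sqrt D$. Taking $M\ge12C_1$, each $E_w$ implies $Y\ge M\sqrt D/4$. For $w\ne w'$,
$$P(E_w)=e^{-M^2D/2-o(D)},\qquad P(E_w\cap E_{w'})\le e^{-M^2D/(1+\epsilon)}.$$
The second moment inequality gives $P(Y\ge M\sqrt D/4)\ge e^{-\epsilon M^2D-o(D)}$.

The variable $Y$ is a 2-Lipschitz function of the underlying standard Gaussians, so $P(|Y-\mathbb EY|\ge y)\le2e^{-y^2/8}$. Since $\sqrt{8\epsilon}<1/8$, it follows that $\mathbb EY\ge M\sqrt D/8$ for large $D$. Hence $Y\ge\sqrt D$ with probability at least $1-2e^{-D/8}$.

On this event, there is a unit ball on which the maximum $\xi_1$ of $\xi$ is at least $\sqrt D$ and exceeds all boundary values by at least $\sqrt D$. In the variable $v=t\sqrt{\nu(q)}$,
$$\Phi=v\xi(w)-v^2/2-\kappa\log v+\tfrac\kappa2\log\nu(q).$$
Consider the product of that ball with $v\in[\xi_1/2,3\xi_1/2]$. The first two terms have maximum $\xi_1^2/2$, and are at most $\xi_1^2/2-D/8$ on the boundary. The last two terms vary by at most $C\kappa R_0$. A sufficiently small $\gamma_0$ gives the claim.

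**(c)** Flip the feature in (b). The likelihood is unchanged, and the penalty $-\kappa\log\big(N(1-t/\sqrt N)\big)$ is constant up to $o(1)$. The limit is thus that of (b) with $\kappa=0$. ∎

### Proof of Theorem 5

Fix a set $S$ of background coordinates and put $\tau=N^{-1/8}$. Parametrize the first $K_0$ features by $(w_j,p_j)=(w_j^*,\pi_j^*)+\tau^4h_j$. For $d\in S$, put
$$w_d=\tau u_d\mathbf e_d+\tau^3v_d+\tau^4v_d',\qquad p_d=\tfrac12(1-\tau a_d),$$
where $v_d\in V^\perp\cap\mathbf e_d^\perp$ and $v_d'\in V$. Finally, put
$$b=\tau^4h_b-\sum_{d\in S}p_dw_d,\qquad\Lambda_{ii}^{-1}=1-1_{i\in S}\,p_i(1-p_i)\tau^2u_i^2+\tau^4h_{\Lambda,i}.$$
These are local coordinates on the whole parameter space.

The second cumulant of each added feature cancels against $\Lambda^{-1}$ at order $\tau^2$. Lemma 9 therefore applies with
$$\Gamma(\zeta)=\Gamma_h(\zeta)+\sum_{d\in S}\Big(\frac{u_d}4\zeta_d\,v_d^\top\zeta+\frac{a_du_d^3}{24}\zeta_d^3-\frac{u_d^4}{192}\zeta_d^4\Big),$$
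where $\Gamma_h$ is the derivative of the true cumulant generating function in the direction $h$.

The couplings are $J_{kl}=\tau^4\bar J_{kl}+O(\tau^5)$. Between true features, $\bar J$ is linear in $h$. The other values are
$$\bar J_{dj}=v_d'^\top w_j^*,\qquad\bar J_{dd'}=u_d(v_{d'})_d+u_{d'}(v_d)_{d'}.$$

Let $\omega$ consist of $h$, the coefficients of the polynomial $\Gamma-\Gamma_h$, and the numbers $\bar J_{dj}$ and $\bar J_{dd'}$. The coefficient of $\zeta_d\zeta_{d'}$ for distinct $d,d'\in S$ is $\frac14\big(u_d(v_d)_{d'}+u_{d'}(v_{d'})_d\big)$. Together with $\bar J_{dd'}$, it determines $(v_d)_{d'}$ and $(v_{d'})_d$ whenever $u_d^2\ne u_{d'}^2$.

Consequently, where the $u_d$ are positive and distinct, $\omega$ is a coordinate system. Its range is the open subset $\Omega$ of a vector space on which the quartic coefficients are negative and distinct. Both $\Gamma$ and $\bar J$ are linear in $\omega$.

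By Lemmas 7–9, uniformly on compact subsets of $\Omega$,
$$\bar{\mathcal L}=C_{N,S}+\mathbb G_NS_\omega-\tfrac12\mathbb ES_\omega^2-\sum_{k<l}c_{kl}\bar J_{kl}^2+o_p(1), \tag{15}$$
with constants $c_{kl}>0$ and
$$C_{N,S}=\sum_n\log p(x_n|\mathcal P^*)-\big(D+(\kappa+\tfrac12)(K_0+|S|)\big)\log N+O(1).$$
By Lemma 6(ii), $\Gamma=0$ and $\bar J=0$ together force $\omega=0$. The quadratic in (15) is therefore strictly concave.

The score of $\zeta_d^4$ is $H_4(x_d)=x_d^4-6x_d^2+3$. The coordinate $x_d$ is independent of the others, and every other score has degree at most three in $x_d$. So $H_4(x_d)$ is orthogonal to all of them. Since $\mathbb EH_4^2=24$, the maximizer of the quadratic has quartic coefficient
$$\frac{\mathbb G_NH_4(x_d)}{24}=\frac{\sqrt N\,\hat k_d}{24}+o_p(1).$$

The variables $\sqrt N\hat k_d$ converge to independent $N(0,24)$ variables. This gives the binomial law. It also shows that, on the event $S\subseteq S_N$ and outside an event of arbitrarily small probability, the maximizer lies in a fixed compact subset of $\Omega$. By (15), $\bar{\mathcal L}$ then has a local maximum within $o_p(1)$ of it. There $u_d^4=-8\sqrt N\hat k_d+o_p(1)$, and Lemma 8 gives the stated local maximum of $\mathcal L$.

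It remains to consider merges. Merging $k$ and $l$ changes the mean residual from zero to $\pi_l(w_l-w_k)$, whose norm is at least of order $N^{-1/8}$ in probability. Since $\mathcal L$ is quadratic in $b$, the merged value is below its value with $b$ refitted by at least order $N^{3/4}$.

The refitted value is at most $\sum_n\log p(x_n|\mathcal P^*)+O_p(\log N)$. Indeed, the mean-field bound is at most the log-likelihood. On a compact interior parameter set the log-likelihood ratio is at most $O_p(\log N)$, by Markov's inequality on a grid of mesh $1/N$ and tameness.

By (15), the value before merging is within $O_p(\log N)$ of $\sum_n\log p(x_n|\mathcal P^*)$. Every merge therefore decreases $\mathcal L$ with probability tending to one. A union bound over the finitely many sets $S$ completes the proof. ∎
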